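\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\V}{\mathcal{V}}
\newcommand{\pa}{\partial}

\begin{document}

\title{Tracy--Widom type laws at the Pearcey transition for the Gaussian orthogonal and symplectic ensembles with a source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limiting distribution of each individual eigenvalue at the Pearcey transition for the Gaussian orthogonal and symplectic ensembles with an external source. The distributions are given by Fredholm Pfaffians. These come from a duality formula for the number of eigenvalues above one level, valid for every source and every matrix size. When no source eigenvalue lies in the critical window, each Pfaffian is the square root of its unitary counterpart times a solution of a linear system of order four, whose coefficients solve equations of Painlev\'e type.
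\end{abstract}

\section{Introduction}

\subsection{Gaussian ensembles with a source}

Fix $\beta\in\{1,2,4\}$, and let $H$ be an $N\times N$ real symmetric, complex Hermitian or quaternion self-dual matrix with density proportional to $\exp(-\beta\tr H^2/4)$. For $\beta=4$ each doubly degenerate eigenvalue is counted once. Given a real matrix $F=\mathrm{diag}(f_1,\dots,f_N)$, the sum $F+H$ defines the Gaussian orthogonal, unitary or symplectic ensemble with source $F$. It is the position at time one of Dyson's matrix Brownian motion started from $F$, whose generator acts on functions of the eigenvalues as
\begin{equation}\label{gen}
\mathcal L=\frac1\beta\sum_j\pa_{f_j}^2+\sum_{j\ne k}\frac1{f_j-f_k}\pa_{f_j}.
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $F+H$, and put
$$\nu(x)=\#\{j:\lambda_j>x\}.$$
Since $\lambda_k\le x$ exactly when $\nu(x)<k$, the function $\E\,s^{\nu(x)}$ contains the distribution of every eigenvalue.

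If half of the $f_j$ equal $b$ and the others equal $-b$, the spectrum has a gap which closes when $b^2=N+O(\sqrt N)$. The density then has a cubic root cusp. This is the Pearcey transition.

\subsection{Eigenvalue distributions --- soft edge and cusp}

At a soft edge the three symmetry classes are solved by one transcendent. The unitary law satisfies $(\log F_2)''=-q^2$, where $q$ solves Painlev\'e II. Tracy and Widom \cite{TW96} showed that $F_1$ and a rescaling of $F_4$ are of the form $F_2^{1/2}y$, where
\begin{equation}\label{TW}
2y'=qw,\qquad 2w'=qy.
\end{equation}

At the cusp a comparable theory exists for $\beta=2$. The limit is determinantal \cite{BH98,TW06,BK}, and its gap probabilities satisfy integrable differential equations \cite{BH98,TW06,AvM,BC,DXZ}. All of this rests on the Harish-Chandra--Itzykson--Zuber integral, which has no determinantal evaluation for $\beta=1,4$.

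Cipolloni, Erd\H{o}s, Kr\"uger and Schr\"oder \cite{CEKS} proved that the cusp correlations of real symmetric Wigner-type matrices agree with those of the orthogonal ensemble with a source. They point out that no explicit formulas were known in this class. Explicit results have concerned averaged products of characteristic polynomials, treated by Br\'ezin and Hikami \cite{BH01} for $\beta=1$ and by Forrester and Liu \cite{FL} for all $\beta$.

For eigenvalue distributions with $\beta=1,4$, Pfaffian formulas are classical when $F=0$; see e.g.\ \cite{FKS}. Rank one perturbations of Wishart matrices were solved by Wang \cite{Wa} and Mo \cite{Mo}, and finite rank perturbations at the edge were characterised by Bloemendal and Vir\'ag \cite{BV}. A cusp, however, needs a source of unbounded rank. In that setting the closest work is that of Wirtz, Kieburg and Guhr \cite{WKG}. They write the extreme eigenvalue laws of correlated Wishart matrices as dual integrals, whose dimension grows with the matrix size.

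\subsection{Eigenvalue counts --- duality and phase transition}

The analysis in \cite{FL} starts from a duality of Desrosiers \cite{Des}, in which the source enters an integral of fixed dimension only through the weight
\begin{equation}\label{PhiN}
\Phi(u)=e^{(u-x)^2/2}\prod_{j=1}^N(u-f_j).
\end{equation}
We show that the same weight governs the eigenvalues themselves. For every source, $\E\,s^{\nu(x)}$ is a Fredholm Pfaffian ($\beta=1,4$) or determinant ($\beta=2$) built from contour integrals of powers of $\Phi$. The Pearcey limit is then obtained by replacing $\Phi$ with $e^{-u^4/4+\tau u^2/2-xu}$, multiplied by a polynomial if finitely many source eigenvalues lie in the critical window. When there are none, we also obtain the cusp analogue of \eqref{TW}.

The results concern one level $x$ at a time. They give the law of each eigenvalue, but not joint laws or the probability that a bounded interval is empty. The case $\beta=2$ is accessible by standard methods, and is included because the other two are expressed through it.

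Section \ref{s2} proves the duality, Section \ref{s3} takes the Pearcey limit, and Section \ref{s4} derives the differential equations. The appendices contain the facts we use about Fredholm Pfaffians, and a tightness estimate.

\section{Duality for the counting function}\label{s2}

We first define three functionals of an entire function $\Phi$ with real zeros. Fix $p\in\R$ with $\Phi(p)\ne0$, and let $\Gamma=p+i\R$. Let $R$ be a contour to the right of $\Gamma$, running from $\infty e^{-i\pi/6}$ to $\infty e^{i\pi/6}$ and crossing $\R$ once, between $p$ and the zeros larger than $p$. Let $L$ be the corresponding contour on the left, from $\infty e^{-5i\pi/6}$ to $\infty e^{5i\pi/6}$. All three are oriented upwards, and $\prec$ denotes the order along a contour. Let $M$ consist of two rays, from $\infty e^{-5i\pi/6}$ to $p$ and from $p$ to $\infty e^{-i\pi/6}$. In all our cases $\Phi$ has at least Gaussian decay on $\Gamma$, and so does $1/\Phi$ on $L$, $R$ and $M$.

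Cut the plane along $\R$ outside the zero-free interval containing $p$, and put $\ph=\Phi^{1/2}$ and $\ell=\ph'/\ph$. Define
\begin{equation}\label{G}
G_u(v)=\frac{\ph(v)}{4\pi i\,\ph(u)(v-u)},\qquad G_*(v)=\int_MG_w(v)\,dw\mp\frac14,
\end{equation}
with the upper sign for $v$ below $M$ and the lower sign for $v$ above $M$. By the Plemelj formula $G_*$ is analytic along $\Gamma$. With $d(v,u)=(\ell(v)-\ell(u))/(v-u)$ we have
\begin{equation}\label{comm}
(\pa_v+\pa_u)G_u(v)=\frac{\ph(v)}{4\pi i}\frac{d(v,u)}{\ph(u)},\qquad
\pa_vG_*(v)=\frac{\ph(v)}{4\pi i}\int_M\frac{d(v,w)}{\ph(w)}\,dw.
\end{equation}

Let $\Sigma=L\cup R\cup\{*\}$, with the measure $du$ on the contours and a unit mass at the extra point $*$. For complex $s\neq 0$, let $\zeta_s$ equal $1-s$ on $L$ and $1-s^{-1}$ on $R$. Let $\ep_s$ be the skew kernel on $\Sigma$ with
$$
\ep_s(u,\tilde u)=\begin{cases}
\zeta_{s^2}(u),&u\prec\tilde u\text{ on the same contour},\\
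s-s^{-1},&u\in R,\ \tilde u\in L,\\
2(s-1),&u=*,\ \tilde u\in L,\\
2(1-s^{-1}),&u=*,\ \tilde u\in R,
\end{cases}
$$
and let $\sgn$ be the skew kernel on $\Gamma$ that equals $1$ for $v\prec\tilde v$. On $\Sigma$, $L\cup R$ and $\Gamma$ respectively, introduce
\begin{gather*}
K_1(u,\tilde u)=2\int_\Gamma G_{\tilde u}\,\pa_vG_u\,dv,\qquad
K_2(u,\tilde u)=4\int_\Gamma G_uG_{\tilde u}\,dv,\\
K_4(v,\tilde v)=\frac{(v-\tilde v)\Phi(v)\Phi(\tilde v)}{16\pi^2}\int_{L\cup R}\frac{\zeta_s(u)\,du}{\Phi(u)^2(u-v)^2(u-\tilde v)^2}.
\end{gather*}
The kernel $K_1$ is skew, and for $u,\tilde u\ne*$ it equals
\begin{equation}\label{K1}
K_1(u,\tilde u)=\frac{u-\tilde u}{16\pi^2\ph(u)\ph(\tilde u)}\int_\Gamma\frac{\Phi(v)\,dv}{(v-u)^2(v-\tilde u)^2}.
\end{equation}
For two skew kernels, the Fredholm Pfaffian is
\begin{equation}\label{FP}
\Pf(\ep,K)=\sum_{k\ge0}\frac1{(2k)!}\int\Pf[\ep(u_a,u_b)]_{a,b=1}^{2k}\,\Pf[K(u_a,u_b)]_{a,b=1}^{2k}\,d^{2k}u.
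\end{equation}
The three functionals are
\begin{equation}\label{D}
D_1[\Phi](s)=\Pf(\ep_s,K_1),\quad D_2[\Phi](s)=\det(1-\zeta_sK_2),\quad D_4[\Phi](s)=\Pf(\sgn,K_4).
\end{equation}
They are unchanged when $\Phi$ is multiplied by a constant, and under increasing affine changes of variable.

\begin{theorem}\label{T1}
Let $\beta\in\{1,2,4\}$, let $f_1,\dots,f_N$ and $x$ be real, and let $\Phi$ be given by \eqref{PhiN}. Take any real $p\notin\{f_1,\dots,f_N\}$ and put $n=\#\{j:f_j>p\}$. Then for every complex $s\ne0$,
\begin{equation}\label{dual}
\E\,s^{\nu(x)}=s^nD_\beta[\Phi](s).
\end{equation}
\end{theorem}

The freedom in $p$ is what makes \eqref{dual} usable in the interior of the spectrum. We prove the formula by showing that its right side solves the backward equation of Dyson's process. The total derivative identity \eqref{screen} used for this is the screening mechanism of Dotsenko and Fateev \cite{DF}; see \cite{DL} for related Selberg integrals in random matrix theory. The reduction to periods for $\beta=1$ resembles Dub\'edat's treatment of multiple $\mathrm{SLE}_8$ \cite{Du}.

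\begin{proof}
By translation we may take $x=0$. Denote the right side of \eqref{dual} by $Z(F)$.

\textbf{Step 1: $Z$ does not depend on $p$.} By continuity assume $f_1>\dots>f_N$. Cauchy's theorem lets $p$ move between consecutive zeros. We must therefore show that $D_\beta$ for $p$ just right of $f_n$ is $s$ times $D_\beta$ for $p$ just left of $f_n$. Put $c_j=s-1$ if $f_j<p$ and $c_j=1-s^{-1}$ if $f_j>p$.

\textbf{Unitary case.} Taking residues in the Fredholm series gives
\begin{equation}\label{minors}
D_2=\sum_{J\subset\{1,\dots,N\}}\det\Omega_J\prod_{j\in J}c_j,\qquad
\Omega_{jk}=\frac1{2\pi i}\int_\Gamma\frac{\Phi(v)\,dv}{\Phi'(f_j)(v-f_j)(v-f_k)}.
\end{equation}
When $\Gamma$ moves from the left of $f_n$ to its right, $\Omega_{nn}$ increases by $1$ and no other entry changes. For $J\not\ni n$, the terms $J$ and $J\cup\{n\}$ on the right thus add up to $\prod_{j\in J}c_j$ times
$$s\det\Omega_J+(s-1)\det\Omega_{J\cup\{n\}},$$
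with $\Omega$ computed on the left. This is $s$ times their sum on the left.

\textbf{Symplectic case.} Taking residues gives $K_4=\sum_jc_j(a_j\otimes b_j-b_j\otimes a_j)$, where
$$
a_j(v)=\frac{\Phi(v)}{\Phi'(f_j)(v-f_j)},\qquad
b_j(v)=\frac{a_j(v)}{8\pi i}\Big(\frac2{(v-f_j)^2}-\frac{\Phi''(f_j)}{\Phi'(f_j)(v-f_j)}\Big).
$$
By \eqref{finite}, $D_4$ is the sum \eqref{minors} with $\det\Omega_J$ replaced by the Pfaffian of the form $[g,\tilde g]=\iint\sgn(v,\tilde v)g(v)\tilde g(\tilde v)$ on $(a_j,b_j)_{j\in J}$. The function $b_n$ has a meromorphic primitive with residue $-1/(4\pi i)$ at $f_n$. Hence, for $g$ regular at $f_n$, moving $\Gamma$ to the right of $f_n$ increases $[g,b_n]$ by $g(f_n)$. Now $a_n(f_n)=1$, while $a_j$ and $b_j$ vanish at $f_n$ for $j\ne n$. So only $[a_n,b_n]$ changes, and we conclude as before.

\textbf{Orthogonal case.} Fix the branch of $\ph$ in the lower half-plane and put $f_0=+\infty$. For $\mathrm{Im}\,v<0$ define
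$$
A_j(v)=\frac{\ph(v)}{2\pi i}\int_{-\infty}^{f_j}\frac{dw}{\ph(w-i0)(v-w)},\qquad 0\le j\le N,
$$
and continue these functions along $\Gamma$. By the Plemelj formula $A_j(p+i\infty)=1_{f_j>p}$. Put $B_j=A_j-A_0$ and $\omega(g,\tilde g)=\int_\Gamma(\tilde g\,dg-g\,d\tilde g)$. Then $K_1(u,\tilde u)=\omega(G_u,G_{\tilde u})$, and this remains true if $G_*=A_0/2-1/4$ is replaced by $A_0/2$.

Let $f_{n+1}<p<f_n$. The contour $L$ is homotopic to a succession of loops around $f_{n+1},\dots,f_N$, each starting at $-\infty$ and running along the lower side of $\R$. Each loop changes the sign of $\ph$, so the integral of $G_u\,du$ over the loop around $f_j$ is $(-1)^{j-n-1}A_j$. Reversing a loop preserves $G_u\,du$ and reverses $\prec$. Hence pairs of points on the same loop do not contribute to $\iint_{u\prec\tilde u}G_u\wedge G_{\tilde u}$. In the same way $R$ splits into loops from $+\infty$ around $f_n,\dots,f_1$, which give $(-1)^{n-j}B_j$.

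In the exterior algebra on $A_0,\dots,A_N$, put
\begin{align*}
\theta_L&=\sum_{j>n}(-1)^{j-n-1}A_j,&S_L&=\sum_{n<i<j}(-1)^{i+j}A_iA_j,\\
\theta_R&=\sum_{1\le j\le n}(-1)^{n-j}B_j,&S_R&=\sum_{n\ge i>j\ge1}(-1)^{i+j}B_iB_j.
\end{align*}
With $a=A_0$, formula \eqref{finite} now reads
\begin{multline}\label{ext}
D_1=\Big\langle e^{(1-s^2)S_L+(1-s^{-2})S_R}\\
\times\big(1+(s-1)a\theta_L+(1-s^{-1})a\theta_R+(s-s^{-1})\theta_R\theta_L\big)\Big\rangle_\omega.
\end{multline}

We next compare the forms $\omega^+$ and $\omega^-$ obtained with $p$ to the right and to the left of $f_n$. Near $f_n$ we have $A_j=\gamma_j+\ph\times(\text{holomorphic})$, where $\gamma_j=1,\frac12,0$ for $j<n$, $j=n$, $j>n$. This is seen by pushing the path of integration past $v$, after writing the integral as half of a loop integral when $j=n$. The continuations of $A_j$ to the upper half-plane through the right and the left of $f_n$ are therefore $\gamma_j\pm C_j$, with
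$$C_j(f_n)=0,\qquad C_j(f_n+i\infty)=-\tfrac12\delta_{jn}.$$
Move both lines to $f_n+i\R$, where the singularities are integrable. The lower halves cancel, and
$$
(\omega^+-\omega^-)(A_i,A_j)=2\int_{f_n}^{f_n+i\infty}(\gamma_j\,dC_i-\gamma_i\,dC_j)=\gamma_i\delta_{jn}-\gamma_j\delta_{in}.
$$
Use the generators $a$, $A=A_n$, $B_1,\dots,B_{n-1}$, $A_{n+1},\dots,A_N$. On these the two forms differ only in that $\omega^+(a,A)=\omega^-(a,A)+1$. Thus $\langle\cdot\rangle_{\omega^+}$ is obtained by replacing each factor $aA$ with $aA+1$ and then applying $\langle\cdot\rangle_{\omega^-}$.

Let $l$ be $\theta_L$ for $p$ left of $f_n$, and let $k$ be $\theta_R$ for $p$ right of $f_n$. Apart from a common even factor free of $a$ and $A$, the expressions in \eqref{ext} on the right and on the left are respectively
\begin{gather*}
\big(1-(1-s^2)Al\big)\big(1+(s-1)a(A-l)+(1-s^{-1})ak+(s-s^{-1})k(A-l)\big),\\
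\big(1-(1-s^{-2})(A-a)k\big)\big(1+(s-1)al+(1-s^{-1})a(A-k)+(s-s^{-1})(A-a-k)l\big).
\end{gather*}
The first after the replacement, and $s$ times the second, both expand to
\begin{multline*}
s+(s-1)(aA-al)+(1-s^{-1})ak+(s^2-1)(Al+lk)\\
-(s-s^{-1})Ak+(s-1)(s-s^{-1})aAlk.
\end{multline*}
This completes Step 1. For fixed $p$ the series depends smoothly on $\det(u-F)$. So $Z$ extends to a smooth invariant function on the whole space of self-adjoint matrices.

\textbf{Step 2: the differential equation.} Insert the definition of $K_\beta$ in \eqref{D}. For $\beta=2$ use the identities of Andr\'eief and Cauchy. For $\beta=1,4$ use de Bruijn's identity \eqref{dB} and the confluent Cauchy determinant. Each term without $*$ becomes a linear combination, with coefficients independent of $F$, of integrals of
$$
I=\prod_{a<b}(w_a-w_b)^{4e_ae_b/\beta}\prod_a\Phi(w_a)^{e_a}.
$$
Here $e_a=1$ for variables on $\Gamma$, $e_a=-\beta/2$ for variables on $L\cup R$, and $\sum_ae_a=0$. The variables on each contour may be taken to be ordered. For fixed $j$, with $r_a=1/(w_a-f_j)$,
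\begin{equation}\label{screen}
\Big(\frac1\beta\pa_{f_j}^2+\frac12\sum_{k\ne j}\frac{\pa_{f_j}-\pa_{f_k}}{f_j-f_k}+\frac12f_j\pa_{f_j}\Big)I=-\frac12\sum_a\pa_{w_a}(r_aI).
\end{equation}
To check this, divide by $I$ and use
$$
r_ar_b=-\frac{r_a-r_b}{w_a-w_b},\qquad\frac{e_a^2-e_a}\beta+\frac{e_a}2=\frac12,\qquad\sum_ae_aw_ar_a=f_j\sum_ae_ar_a.
$$
The right side of \eqref{screen} integrates to zero, because $I$ decays at infinity and vanishes when two variables on the same contour meet.

In a term containing $*$, replace $G_*$ by $A_0/2$, and integrate first over the variables not on $\Gamma$. While the remaining variables lie below $M$, this is an integral of $I$ with one variable on $M$. It therefore satisfies \eqref{screen} with the sum restricted to the variables on $\Gamma$. That identity continues analytically along $\Gamma$, and its right side again integrates to zero.

The series terminates by Step 1. Summing over $j$ gives $(\mathcal L+\frac12\sum_jf_j\pa_{f_j})Z=0$. Thus $Z(F/\sqrt t)$ solves the heat equation of the matrix Brownian motion, first for $F$ with simple spectrum and then, by smoothness, for all $F$.

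\textbf{Step 3: boundedness and initial values.} Let $\delta=1/(N+1)$. For any $F$ there is $p\in[-1,1]$ at distance at least $\delta$ from the spectrum. Take $L$ and $R$ to be wedges with vertices $p\mp\delta/2$. Then
$$
\Big|\frac{u-f_j}{p-f_j}\Big|\ge\frac14\ \text{ on }L\cup R\cup M,\qquad
\Big|\frac{v-f_j}{p-f_j}\Big|\le1+\frac{|v-p|}\delta\ \text{ on }\Gamma,
$$
and $d(v,w)=\frac12-\frac12\sum_j(v-f_j)^{-1}(w-f_j)^{-1}$ is bounded on $\Gamma\times M$. The kernels thus have Gaussian majorants independent of $F$, so $Z$ is bounded.

If $n$ of the $f_j$ tend to $+\infty$ and the others to $-\infty$, take $p=0$. Dominated convergence gives $Z\to s^nD_\beta[e^{u^2/2}]$, which equals $s^n$ by the formulas of Step 1 with $N=0$. Finally, since the solution of the heat equation is bounded,
$$Z(F)=\E\,Z\big((F+\sqrt{1-t}\,H)/\sqrt t\,\big),\qquad0<t<1.$$
As $F+H$ is almost surely invertible, the right side tends to $\E\,s^{\nu(0)}$ when $t\to0$.
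\end{proof}

\section{Transition for the individual eigenvalues}\label{s3}

Fix $m\ge0$ and nonzero real numbers $\sigma_1,\dots,\sigma_m$. With $p=0$, define
\begin{equation}\label{Plim}
D_\beta(s;x,\tau)=D_\beta[\Phi](s),\qquad\Phi(u)=e^{-u^4/4+\tau u^2/2-xu}\prod_{j=1}^m\Big(1-\frac u{\sigma_j}\Big).
\end{equation}

\begin{theorem}\label{T2}
Let $\beta\in\{1,2,4\}$. Suppose that $f_j=p_N+\kappa_N\sigma_j$ with $\kappa_N>0$, where $\sigma_{m+1},\dots,\sigma_N$ depend on $N$ and, as $N\to\infty$,
\begin{equation}\label{cusp}
\min_{j>m}|\sigma_j|\to\infty,\quad\kappa_N^2-\sum_{j>m}\sigma_j^{-2}\to\tau,\quad\sum_{j>m}\sigma_j^{-3}\to0,\quad\sum_{j>m}\sigma_j^{-4}\to1.
\end{equation}
Put $x_N=p_N-\kappa_N^{-1}\sum_{j>m}\sigma_j^{-1}$ and $n=\#\{j:\sigma_j>0\}$. Then the following hold.
\begin{enumerate}[(i)]
\item For real $x$, locally uniformly in complex $s\ne0$,
$$\lim_{N\to\infty}\E\,s^{\nu(x_N+x/\kappa_N)-n}=D_\beta(s;x,\tau).$$
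\item For each fixed $k\in\mathbb Z$, the variable $\kappa_N(\lambda_{n+k}-x_N)$ converges in distribution. The limit has distribution function
\begin{equation}\label{law}
F_{\beta,k}(x;\tau)=\frac1{2\pi i}\oint_{|s|=1/2}\frac{D_\beta(s;x,\tau)}{s^k(1-s)}\,ds.
\end{equation}
\end{enumerate}
\end{theorem}

The symmetric source of the critical case in \cite[Theorem 2.1]{FL} corresponds to $p_N=0$, $\kappa_N^2=\sqrt{N-m}+\tau$ and $\sigma_j=\pm(N-m)^{1/4}$ for $j>m$, with the two signs in equal number. Condition \eqref{cusp} itself requires neither symmetry nor a bounded number of distinct source eigenvalues.

\begin{proof}
Apply Theorem \ref{T1} at the level $x_N+x/\kappa_N$ with $p=p_N$, and substitute $p_N+\kappa_Nu$ for $u$. Up to a constant, the weight becomes
$$
\Phi_N(u)=e^{-xu+\tau_Nu^2/2-b_Nu^3/3}\prod_{j\le m}\Big(1-\frac u{\sigma_j}\Big)\prod_{j>m}E\Big(\frac u{\sigma_j}\Big),
$$
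where $E(w)=(1-w)e^{w+w^2/2+w^3/3}$, $\tau_N\to\tau$ and $b_N\to0$. By \eqref{cusp}, $\Phi_N$ converges locally uniformly to the function in \eqref{Plim}.

Take $L$ and $R$ to follow the rays of argument $\pm5\pi/6$ and $\pm\pi/6$ outside a small disc. On these rays and on $\Gamma=i\R$, the cubic term is purely imaginary. Moreover
$$
\frac{d}{d\rho}\log|E(\rho e^{i\alpha})|=\frac{\rho^3(\rho\cos3\alpha-\cos4\alpha)}{|1-\rho e^{i\alpha}|^2}.
$$
Hence $\log|E(w)|\ge c\min(|w|^4,|w|^2)$ on the four rays, and $-\log|E(w)|$ satisfies the same bound on $i\R$. If $|u|\ge T$ and $|\sigma_j|\ge T$, then
$$\min(|u/\sigma_j|^4,|u/\sigma_j|^2)\ge T^2|u|^2\sigma_j^{-4}.$$
Choosing $T$ large and summing over $j$, we find for all large $N$ that
$$
|\Phi_N(v)|\le Ce^{-|v|^2}\ \text{ on }\Gamma,\qquad|\Phi_N(u)|^{-1}\le Ce^{-|u|^2}\ \text{ on }L\cup R\cup M.
$$

For the entries of $K_1$ involving $*$ we also need to bound $d(v,w)$ on $\Gamma\times M$. A factor $E(u/\sigma)$ contributes
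$$
-\frac1{2\sigma^3}\Big(\frac{v^2+vw+w^2}{\sigma-v}+\frac{w^3}{(\sigma-v)(\sigma-w)}\Big),
$$
where $|\sigma-v|\ge|\sigma|$ and $|\sigma-w|\ge|\sigma|/2$. So $|d(v,w)|\le C(1+|v|+|w|)^3$ uniformly in $N$. The kernels therefore converge under a fixed Gaussian majorant, and (i) follows from Appendix \ref{A1}.

By (i), $D_\beta(\,\cdot\,;x,\tau)$ is the generating function of an integer random variable $\mu_\beta(x)$. The probability that $\kappa_N(\lambda_{n+k}-x_N)\le x$ tends to $\mathbb P(\mu_\beta(x)<k)$, which is \eqref{law} and is continuous in $x$. Appendix \ref{A2} shows that $\mu_\beta(x)\to\mp\infty$ in probability as $x\to\pm\infty$. Thus \eqref{law} is a distribution function, and (ii) follows.
\end{proof}

\section{Differential equations for the transition}\label{s4}

In this section $m=0$, so that
$$\ph(u)=e^{-u^4/8+\tau u^2/4-xu/2},\qquad\ell(u)=-\tfrac12(u^3-\tau u+x).$$
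Primes now denote derivatives in $x$. For $s>0$, let $\Psi(u)$ be the $2\times2$ matrix function which is analytic off $\Gamma\cup L\cup R$ and satisfies
\begin{gather*}
\Psi_+=\Psi_-\begin{pmatrix}1&1\\0&1\end{pmatrix}\text{ on }\Gamma,\qquad
\Psi_+=\Psi_-\begin{pmatrix}1&0\\-\zeta_s&1\end{pmatrix}\text{ on }L\cup R,\\
\Psi(u)=\Big(I+\frac1u\begin{pmatrix}-c&q\\-r&c\end{pmatrix}+O(u^{-2})\Big)\begin{pmatrix}\ph&0\\0&1/\ph\end{pmatrix},\qquad u\to\infty.
\end{gather*}
The sign $+$ refers to the left side of a contour. The expansion defines $q$, $r$ and $c$ as functions of $s,x,\tau$.

\begin{theorem}\label{T3}
Let $m=0$, $s>0$ and $\tau\in\R$. Then $\Psi$ exists and is unique for all real $x$, and the following hold.
\begin{enumerate}[(i)]
\item We have $(\log D_2(s;x,\tau))''=-qr$, and
\begin{equation}\label{qr}
q'''-(\tau+6qr)q'-xq=0,\qquad r'''-(\tau+6qr)r'+xr=0.
\end{equation}
\item We have $D_1(\sqrt s;x,\tau)=D_2(s;x,\tau)^{1/2}\,y(x)$, where $y$ is the first component of a solution $(y,w)$ of
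\begin{equation}\label{sys1}
\begin{gathered}
2y'=q'w-2qw',\\
8w'''-2(\tau+6qr)w'-(x+6q'r+3qr')w+3r'y=0.
\end{gathered}
\end{equation}
\item We have $D_4(s;2^{-3/4}x,2^{-1/2}\tau)=D_2(s;x,\tau)^{1/2}\,\hat y(x)$, where $\hat y$ is the first component of a solution $(\hat y,\hat w)$ of
\begin{equation}\label{sys4}
\begin{gathered}
2\hat y'=r'\hat w-2r\hat w',\\
8\hat w'''-2(\tau+6qr)\hat w'+(x-6qr'-3q'r)\hat w+3q'\hat y=0.
\end{gathered}
\end{equation}
\end{enumerate}
\end{theorem}

Part (i) is an application of the method of Its, Izergin, Korepin and Slavnov \cite{IIKS}, in the contour form of \cite{BC}. Related coupled equations for a symmetric gap appear in \cite{BH98,DXZ}. Parts (ii) and (iii) are the analogues of \eqref{TW}. They rest on the fact that the right sides of \eqref{comm} now have finite rank, a mechanism that Widom \cite{Wi} used for ensembles without a source.

\begin{proof}
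Write $\zeta=\zeta_s$. By Theorem \ref{T2}, each $D_\beta$ is a generating function, and hence is positive for $s>0$. So all the Fredholm equations below are uniquely solvable, with solutions real analytic in $(s,x)$.

\textbf{Unitary case.} For polynomials $P$ and $Q$, consider
\begin{equation}\label{lin2}
\begin{aligned}
X_1(v)&=\ph(v)P(v)+2\int_{L\cup R}G_u(v)\zeta(u)X_2(u)\,du,\\
X_2(u)&=Q(u)/\ph(u)+2\int_\Gamma G_u(v)X_1(v)\,dv.
\end{aligned}
\end{equation}
The determinant of this system is $D_2$. We call $(P,Q)$ the \emph{data} of the row vector $X=(X_1,X_2)$. They are the polynomial parts of $X_1/\ph$ and $\ph X_2$ at infinity. By the Plemelj formula, the solutions with data $(1,0)$ and $(0,1)$ are the rows $\psi_1,\psi_2$ of $\Psi$. Liouville's theorem gives $\det\Psi=1$ and uniqueness. It also shows that the solutions of \eqref{lin2} are exactly the combinations of $\psi_1,\psi_2$ with polynomial coefficients.

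Since
\begin{equation}\label{dG}
\pa_xG_u(v)=-\frac{\ph(v)}{8\pi i\,\ph(u)},
\end{equation}
Jacobi's formula gives $(\log D_2)'=\frac1{2\pi i}\int_\Gamma\ph\,\Psi_{21}\,dv=-c$. The jumps of $\Psi$ are constant, so $\Psi'\Psi^{-1}$ and $\pa_u\Psi\,\Psi^{-1}$ are polynomials in $u$. The expansion at infinity gives
\begin{equation}\label{Lax}
\Psi'=\mathsf B\Psi,\qquad\mathsf B=\begin{pmatrix}-u/2&q\\r&u/2\end{pmatrix},\qquad c'=qr.
\end{equation}
Also $\pa_u\Psi\,\Psi^{-1}=\ell\,\mathsf R+O(u^{-2})$, where $\mathsf R=\Psi\,\mathrm{diag}(1,-1)\Psi^{-1}$. The relations $\mathsf R'=[\mathsf B,\mathsf R]$ and $\mathsf R^2=I$ give recursively
\begin{align*}
\mathsf R_{11}&=-\mathsf R_{22}=1-2qr\,u^{-2}+2(q'r-qr')u^{-3}+\cdots,\\
\mathsf R_{12}&=-2qu^{-1}+2q'u^{-2}-2(q''-2q^2r)u^{-3}+2(q'''-6qrq')u^{-4}+\cdots,\\
\mathsf R_{21}&=-2ru^{-1}-2r'u^{-2}-2(r''-2qr^2)u^{-3}-2(r'''-6qrr')u^{-4}+\cdots.
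\end{align*}
The coefficient of $u^{-1}$ in $\ell\,\mathsf R$ must vanish, and its off-diagonal entries give \eqref{qr}. The polynomial part of $\ell\,\mathsf R$ equals $\pa_u\Psi\,\Psi^{-1}$.

\textbf{Orthogonal case.} Write $\ep=\ep_{\sqrt s}$. For a polynomial $Q$, let $\rho_Q=Q/\ph$ on $L\cup R$ and $\rho_Q(*)=\int_MQ/\ph$. For bounded $h$ on $\Sigma$, put $\mathcal Gh=\int_\Sigma h(u)G_u\,du$. Let $\V$ be the space of pairs $X$ which solve
\begin{equation}\label{lin1}
X_1=\pa_v(\ph P-\mathcal Gh),\qquad X_2(u)=\rho_Q(u)+2\int_\Gamma G_uX_1\,dv,\qquad h=\ep X_2
\end{equation}
for some polynomials $P,Q$. The second equation also defines $X_2(*)$. The determinant of this system is $\det(1-\ep K_1)=D_1^2$. For $P=0$ we have $h=\mathcal N\rho_Q$, where $\mathcal N=(1-\ep K_1)^{-1}\ep$ is skew. We need three properties of $\V$.

(a) \emph{Every $X\in\V$ solves \eqref{lin2}.} On $L\cup R$ we have $\pa_uh=-2\zeta X_2$. Put $n_j=\int_\Sigma h\rho_{u^j}$. Integration by parts with \eqref{comm} gives \eqref{lin2}, with data
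\begin{equation}\label{data}
\Big(\pa_vP+\ell P+\frac{n_0v^2+n_1v+n_2-\tau n_0}{8\pi i},\ Q\Big).
\end{equation}
In particular, if the first datum has degree at most two and the second vanishes, then $P=Q=0$ and so $X=0$.

(b) \emph{The $x$-derivative of a smooth family in $\V$ lies in $\V$.} Differentiate \eqref{lin1}. By \eqref{dG} and its integral over $M$, the extra terms only change $P$ and $Q$.

(c) \emph{If $Y$ solves \eqref{lin2}, then $X=\pa_uY$ lies in $\V$.} Take for $P$ the first datum of $Y$, and for $Q$ the second datum of $X$. Put $h=-2\zeta Y_2$ on $L\cup R$ and $h(*)=X_2(*)=0$. All of \eqref{lin1} is then immediate, except the second equation at $*$. For this, integrate the second equation of \eqref{lin2} for $X$ along $M$. By \eqref{G},
$$
\int_MX_2\,du=\rho_Q(*)+2\int_\Gamma G_*X_1\,dv+\frac12\Big(\int_{-i\infty}^0-\int_0^{i\infty}\Big)X_1\,dv.
$$
The last term equals $Y_1(0)$. The left side is the jump of $Y_2$ at $0$, which is also $Y_1(0)$. So the other two terms add up to zero, as required.

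Next we choose a basis. Put
$$e_j=(u/2-\pa_x)^j\psi_1,\qquad\tilde e_j=(u/2+\pa_x)^j\psi_2.$$
The data of $e_j$ are a monic polynomial of degree $j$ and zero, and those of $\tilde e_j$ are zero and a monic polynomial of degree $j$. By \eqref{Lax},
\begin{align*}
e_1&=u\psi_1-q\psi_2,&e_2&=(u^2+qr)\psi_1+(q'-qu)\psi_2,\\
\tilde e_1&=u\psi_2+r\psi_1,&\tilde e_2&=(u^2+qr)\psi_2+(r'+ru)\psi_1.
\end{align*}
Form the columns
$$e=(e_0,e_1,e_2)^t,\qquad k=(k_0,k_1,k_2)^t=\big(\tilde e_2-(\tau+3qr)\tilde e_0,\ \tilde e_1,\ \tilde e_0\big)^t.$$
Differentiate with \eqref{Lax}, and eliminate $u^3\psi_1$ and $u^3\psi_2$ with the equation for $\pa_u\Psi$. Modulo $\pa_u\psi_1$ and $\pa_u\psi_2$, the result is
\begin{equation}\label{GM}
2e'\equiv\mathsf Me+\mathsf Nk,\qquad2k'\equiv-\mathsf M^tk+\tilde{\mathsf N}e,
\end{equation}
where
\begin{gather*}
\mathsf M=\begin{pmatrix}0&-1&0\\-qr&0&-1\\x+5q'r+qr'&-\tau-4qr&0\end{pmatrix},\\
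\mathsf N=\begin{pmatrix}0&0&q\\0&0&-q'\\-q&q'&0\end{pmatrix},\qquad
\tilde{\mathsf N}=\begin{pmatrix}0&-r'&-r\\r'&0&0\\r&0&0\end{pmatrix}.
\end{gather*}

Solve \eqref{lin1} with $P=0$ and $Q$ equal to the second datum of $k_j$. By (a), this gives a unique matrix $T=(T_{ij})_{i,j=0}^2$ such that the entries of $k+Te$ lie in $\V$. By (b) and (c), the entries of
$$2(k+Te)'-(T\mathsf N-\mathsf M^t)(k+Te),$$
reduced by \eqref{GM}, also lie in $\V$. They are combinations of the $e_j$, so they vanish by (a). Thus
\begin{equation}\label{Ric}
2T'=-\tilde{\mathsf N}-\mathsf M^tT-T\mathsf M+T\mathsf NT.
\end{equation}

We claim that $T$ is skew. As $\mathcal N$ is skew, $\int_\Sigma h\rho_Q=0$ whenever $P=0$. For $k_2$ we have $Q=1$, so $n_0=0$, and \eqref{data} gives $T_{22}=0$. For $k_1$ we have $Q=u+c$, so $n_1=-cn_0$. The first datum of $e_2$ is $v^2-cv+\text{const}$, and hence $T_{11}=0$.

By \eqref{Ric}, the matrix $S=T+T^t$ satisfies $2S'=-W^tS-SW$ with $W=\mathsf M-\mathsf NT$. Here
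$$W_{02}=0,\qquad W_{12}=-1,\qquad W_{01}=-1-qT_{21}.$$
The last function is analytic in $(s,x)$ and equals $-1$ at $s=1$, where $\ep=0$. It is therefore nonzero on a dense set. Starting from $S_{22}=S_{11}=0$, the entries $(2,2)$, $(2,1)$, $(1,1)$, $(1,0)$ of the equation for $S$ show in turn that $S_{21}$, $S_{20}$, $S_{10}$, $S_{00}$ vanish. This proves the claim.

It remains to relate $T$ to the Pfaffian. Let $\rho$ denote $\rho_Q$ for $Q=1$, and put $\eta(u)=\int_\Gamma\ph\,\pa_vG_u\,dv$. By \eqref{dG}, $K_1'=(\rho\otimes\eta-\eta\otimes\rho)/(4\pi i)$. With $X=k_2+T_{20}e_0+T_{21}e_1$ we obtain
$$
(\log D_1)'=-\frac12\tr(\mathcal NK_1')=-\frac1{4\pi i}\int_\Sigma\eta\,\mathcal N\rho=\frac1{4\pi i}\int_\Gamma\ph X_1\,dv.
$$
By \eqref{lin2}, this is $-\frac12$ times the coefficient of $u^{-1}$ in $\ph X_2$. That coefficient is $c+qT_{20}-q'T_{21}$. Therefore $y=D_1/D_2^{1/2}$ satisfies
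$$
2y'/y=-(qT_{20}-q'T_{21})=-\tfrac12\tr(\mathsf NT).
$$
For skew $3\times3$ matrices, $T\mathsf NT=\frac12\tr(\mathsf NT)\,T$. So multiplication by $y$ removes the quadratic term from \eqref{Ric}. With $(w,w_1,w_2)=y\,(T_{21},T_{20},T_{10})$ we get
\begin{equation}\label{four}
\begin{aligned}
2y'&=q'w-qw_1,&2w_1'&=w_2-ry+qrw,\\
2w'&=w_1,&2w_2'&=(x+5q'r+qr')w+(\tau+4qr)w_1-r'y.
\end{aligned}
\end{equation}
Eliminating $w_1$ and $w_2$ gives \eqref{sys1}.

\textbf{Symplectic case.} After the substitution $u\mapsto2^{-1/4}u$, the weight \eqref{Plim} with parameters $(2^{-3/4}x,2^{-1/2}\tau)$ becomes $\ph$. Then $K_4$ is the kernel \eqref{K1} with $\ph$ replaced by $1/\ph$, and with the roles of $\Gamma$ and $L\cup R$ exchanged. The factor $\zeta$ now belongs to the measure on the inner contour, and there is no point $*$.

The system \eqref{lin2} keeps its form under this exchange if $(X_1,X_2)$ is replaced by $(X_2,-X_1)$. The preceding argument therefore applies with $q$ and $r$ interchanged and $\pa_x$ replaced by $-\pa_x$. The function $\ell$ only changes sign, which does not affect \eqref{GM}. Property (c) needs no check at $*$. The entry $W_{01}$ again equals $-1$ at $s=1$, this time because $r=0$ there. These substitutions turn \eqref{sys1} into \eqref{sys4}.
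\end{proof}

\begin{remark}
At $s=1$ we have $r=0$ and $q=-\frac1{2\pi i}\int_\Gamma\Phi\,dv$. Up to a constant this is the Pearcey integral, which is the critical limit of one averaged characteristic polynomial in \cite{FL}. Thus \eqref{qr} deforms that limit in the way that Painlev\'e II deforms the Airy function.

The particular solution of \eqref{sys1} is fixed by the series \eqref{D} together with the formula $w=\frac y{8\pi i}\int_\Sigma\rho_u\,\mathcal N\rho$, which follows from \eqref{data}. The same applies to \eqref{sys4}. We have not characterised these solutions by their asymptotics as $x\to\pm\infty$.
\end{remark}

\section{Appendices}

\subsection{Fredholm Pfaffians}\label{A1}

Suppose that $\ep$ is bounded and that $|K(u,\tilde u)|\le g(u)g(\tilde u)$ with $g$ integrable. By Hadamard's inequality, the $k$th term of \eqref{FP} is at most $C^k(2k)^k/(2k)!$. So the series converges, and it is continuous under pointwise convergence of kernels with a fixed majorant $g$. The same holds for Fredholm determinants.

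The standard identity $\Pf(\ep,K)^2=\det(1-\ep K)$, see \cite{Ra}, shows that \eqref{FP} is determined by the traces $\tr(\ep K)^j$. Suppose that these equal $\tr(\mathsf c\,\omega)^j$ for finite skew matrices $\mathsf c$ and $\omega$. Then
\begin{equation}\label{finite}
\Pf(\ep,K)=\sum_{|J|\text{ even}}\Pf\mathsf c_J\,\Pf\omega_J=\Big\langle\exp\sum_{i<j}\mathsf c_{ij}A_iA_j\Big\rangle_\omega.
\end{equation}
Here the $A_i$ generate an exterior algebra, and $\langle A_{i_1}\cdots A_{i_{2k}}\rangle_\omega=\Pf[\omega_{i_ai_b}]$. The hypothesis holds in two cases used above. In the first, $K=\sum\mathsf c_{ij}A_i\otimes A_j$ and $\omega_{ij}=\iint\ep\,A_i\otimes A_j$. In the second, $K(u,\tilde u)=\omega(G_u,G_{\tilde u})$, $\iint\ep\,G_u\otimes G_{\tilde u}=\sum\mathsf c_{ij}A_i\otimes A_j$ and $\omega_{ij}=\omega(A_i,A_j)$.

We also use de Bruijn's identity \cite{dB}, in which the determinant has a pair of columns for each $b\le k$:
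\begin{equation}\label{dB}
\Pf\Big[\int(g_a\tilde g_b-g_b\tilde g_a)\,dv\Big]_{a,b=1}^{2k}=\frac1{k!}\int\det\big[g_a(v_b),\ \tilde g_a(v_b)\big]\,d^kv.
\end{equation}

\subsection{Tightness}\label{A2}

We show that $\mu_\beta(x)\to\mp\infty$ in probability as $x\to\pm\infty$. Deleting $m$ rows and columns changes $\nu$ by at most $m$, so we may take $m=0$. The symmetric source shows that $\mu_\beta(-x)$ has the law of $-\mu_\beta(x)$, so let $x\to+\infty$.

For $\beta=1$, integration by parts with \eqref{comm} gives $\ep_sK_1=\mathcal T+\mathcal F$, where
\begin{align*}
\mathcal T(u,\tilde u)&=4\zeta_{s^2}(u)\int_\Gamma G_uG_{\tilde u}\,dv,\\
\mathcal F(u,\tilde u)&=\frac1{2\pi i}\int_\Gamma(\ep_s\rho_{d(v,\cdot)})(u)\,\ph(v)G_{\tilde u}(v)\,dv,
\end{align*}
and $\zeta_{s^2}(*)=0$. Thus $\det(1-\mathcal T)=D_2(s^2;x,\tau)$, and $\mathcal F$ has rank at most three.

Rescale $u$ by $x^{1/3}$ and put $\Lambda=x^{4/3}$. Then $\Phi=e^{\Lambda g}$ with $g(u)=-u^4/4+\tau x^{-2/3}u^2/2-u$. For $\tau=0$,
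$$
\mathrm{Re}\,g(a+ib)+\tfrac38=\tfrac14\big((a-\tfrac12)^2(8a^2+8a+6)-(b^2-3a^2)^2\big).
$$
So the saddles $e^{\pm i\pi/3}$ are joined by a level arc $\gamma$ of $\mathrm{Re}\,g$, given by
$$b^2=3a^2+(a-\tfrac12)\sqrt{8a^2+8a+6},\qquad 0<a\le\tfrac12,$$
and this arc is a smooth graph over $b$. Deform the contours as follows.
\begin{itemize}
\item $\Gamma$ is $\gamma$ continued by vertical rays.
\item $R$ is $\gamma$ continued by rays of argument $\pm\pi/3$, and then shifted to the right by $1/\Lambda$.
\item $L$ consists of the rays from $0$ of argument $\pm2\pi/3$.
\item $M$ consists of the rays from $0$ of argument $-2\pi/3$ and $-\pi/3$.
\end{itemize}
For fixed $\tau$ and large $x$ the saddles stay simple and conjugate, and the level arc still meets $\R$ transversally. The same construction then applies, with the rays translated to the perturbed saddles.

Normalise $|\ph|$ to be $1$ at these saddles. Then $\ph$ on $\Gamma$ and $1/\ph$ on $L\cup R\cup M$ have Gaussian majorants independent of $\Lambda$. For $u\in L\cup R$ and $v\in\Gamma$,
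$$|u-v|\ge c\big(\Lambda^{-1}+|\mathrm{Im}(u-v)|\big).$$
The integral of $v^j\ph$ over any subarc of $\Gamma$, and that of $u^j/\ph$ over any subarc of $L$, $R$ or $M$, is $O(\Lambda^{-1/2})$. This follows from Laplace's method on the rays and van der Corput's lemma on $\gamma$.

The coefficients of $d$ are $O(\Lambda)$, so \eqref{comm} gives $G_*=O(1)$ on $\Gamma$. With $\|\cdot\|$ the operator norm on bounded functions, the bounds above yield
\begin{gather*}
\|\mathcal T\|=O(\log^2\Lambda),\qquad\|\mathcal F\|=O(\Lambda^{1/2}\log\Lambda),\\
\tr\mathcal T=O(\Lambda),\qquad\tr\mathcal T^2=O(\Lambda\log^2\Lambda).
\end{gather*}
These hold uniformly for complex $s$ near $1$, and both operators vanish at $s=1$. Expanding $2\log D_1=\log\det(1-\mathcal T-\mathcal F)$ to second order in $\log s$ gives
$$
\E\mu_1(x)=\E\mu_2(x)+O(\Lambda^{1/2}\log\Lambda),\qquad\mathrm{Var}\,\mu_\beta(x)=O(\Lambda\log^2\Lambda)\quad(\beta=1,2).
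$$
For $\beta=4$, exchange the contours as in the proof of Theorem \ref{T3}. The same estimates show that the variance is $O(\Lambda\log^2\Lambda)$. They also show that the mean is half the unitary mean at $(2^{3/4}x,2^{1/2}\tau)$, up to $O(\Lambda^{1/2}\log\Lambda)$.

Finally, by \eqref{D},
$$
-\pa_x\E\mu_2(x)=\frac1{(2\pi i)^2}\Big(\int_L-\int_R\Big)du\int_\Gamma\frac{\Phi(v)\,dv}{\Phi(u)(v-u)}.
$$
In the original variables this is the diagonal of the Pearcey kernel, which is asymptotic to $\sqrt3\,x^{1/3}/(2\pi)$; see \cite{BH98,DXZ}. In all three cases, then, $\E\mu_\beta(x)\sim-3\sqrt3\,\Lambda/(8\pi)$ and the variance is $o(\Lambda^2)$. Chebyshev's inequality completes the proof.

\begin{thebibliography}{99}\small
\bibitem{AvM} M. Adler and P. van Moerbeke, PDEs for the Gaussian ensemble with external source and the Pearcey distribution, Comm. Pure Appl. Math. 60 (2007).
\bibitem{BC} M. Bertola and M. Cafasso, The transition between the gap probabilities from the Pearcey to the Airy process: a Riemann--Hilbert approach, Int. Math. Res. Not. (2012).
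\bibitem{BK} P. M. Bleher and A. B. J. Kuijlaars, Large $n$ limit of Gaussian random matrices with external source, Part III, Comm. Math. Phys. 270 (2007).
\bibitem{BV} A. Bloemendal and B. Vir\'ag, Limits of spiked random matrices II, Ann. Probab. 44 (2016).
\bibitem{BH98} E. Br\'ezin and S. Hikami, Universal singularity at the closure of a gap in a random matrix theory, Phys. Rev. E 57 (1998); Level spacing of random matrices in an external source, Phys. Rev. E 58 (1998).
\bibitem{BH01} E. Br\'ezin and S. Hikami, Characteristic polynomials of real symmetric random matrices, Comm. Math. Phys. 223 (2001).
\bibitem{dB} N. G. de Bruijn, On some multiple integrals involving determinants, J. Indian Math. Soc. 19 (1955).
\bibitem{CEKS} G. Cipolloni, L. Erd\H{o}s, T. Kr\"uger and D. Schr\"oder, Cusp universality for random matrices II: the real symmetric case, Pure Appl. Anal. 1 (2019).
\bibitem{DXZ} D. Dai, S.-X. Xu and L. Zhang, On the deformed Pearcey determinant, Adv. Math. 400 (2022).
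\bibitem{Des} P. Desrosiers, Duality in random matrix ensembles for all $\beta$, Nucl. Phys. B 817 (2009).
\bibitem{DL} P. Desrosiers and D.-Z. Liu, Selberg integrals, super-hypergeometric functions and applications to $\beta$-ensembles of random matrices, Random Matrices Theory Appl. 4 (2015).
\bibitem{DF} V. S. Dotsenko and V. A. Fateev, Conformal algebra and multipoint correlation functions in 2D statistical models, Nucl. Phys. B 240 (1984).
\bibitem{Du} J. Dub\'edat, Euler integrals for commuting SLEs, J. Stat. Phys. 123 (2006).
\bibitem{FKS} P. J. Forrester, S. Kumar and B.-J. Shen, Computing marginal eigenvalue distributions for the Gaussian and Laguerre orthogonal ensembles, arXiv:2411.15635.
\bibitem{FL} P. J. Forrester and D.-Z. Liu, Phase transitions for products of characteristic polynomials under Dyson Brownian motion, arXiv:2012.13786.
\bibitem{IIKS} A. R. Its, A. G. Izergin, V. E. Korepin and N. A. Slavnov, Differential equations for quantum correlation functions, Int. J. Mod. Phys. B 4 (1990).
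\bibitem{Mo} M. Y. Mo, Rank 1 real Wishart spiked model, Comm. Pure Appl. Math. 65 (2012).
\bibitem{Ra} E. M. Rains, Correlation functions for symmetrized increasing subsequences, arXiv:math/0006097.
\bibitem{TW96} C. A. Tracy and H. Widom, On orthogonal and symplectic matrix ensembles, Comm. Math. Phys. 177 (1996).
\bibitem{TW06} C. A. Tracy and H. Widom, The Pearcey process, Comm. Math. Phys. 263 (2006).
\bibitem{Wa} D. Wang, The largest sample eigenvalue distribution in the rank 1 quaternionic spiked model of Wishart ensemble, Ann. Probab. 37 (2009).
\bibitem{Wi} H. Widom, On the relation between orthogonal, symplectic and unitary matrix ensembles, J. Stat. Phys. 94 (1999).
\bibitem{WKG} T. Wirtz, M. Kieburg and T. Guhr, Limiting statistics of the largest and smallest eigenvalues in the correlated Wishart model, arXiv:1410.4719.
\end{thebibliography}

\end{document}
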